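# Sharp Sampling Thresholds for Low-Multilinear-Rank Tensor Recovery from Modewise Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when order-$d$ tensors of side $n$ and low multilinear rank can be recovered in polynomial time from Gaussian modewise measurements. For any number of stages, grouping of modes and intermediate dimensions, one condition governs the answer: the input dimension of each component matrix must be smaller than the square of every dimension through which its output passes. When this holds with a margin polynomial in the rank and $\log n$, a top-down spectral method recovers all tensors of that rank, regardless of conditioning. When it fails by a power of $n$, noise-tolerant recovery is as hard as dense Gaussian tensor regression below its conjectured computational threshold, and noiseless recovery faces a low-degree barrier. For operators with $s$ homogeneous stages, the resulting threshold is $n^{d/2^s}$, so each stage takes a square root. We also find the exact phase transition of the usual HOSVD initialization under two-stage measurements. It lies polynomially below the dense Gaussian threshold, but it disproves a recently claimed guarantee linear in $n$.

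## 1 Introduction

Tensors of low multilinear rank are a standard model in imaging, signal processing and machine learning. We consider recovering a tensor $\mathcal T\in\mathbb R^{n\times\cdots\times n}$ of order $d$ and multilinear rank at most $(r,\ldots,r)$ from
$$
y=\mathcal L(\mathcal T)\in\mathbb R^p,\qquad p\ll n^d. \tag{1}
$$
In this introduction, $d$ and $r$ are fixed and logarithmic factors are suppressed.

A dense Gaussian operator has the tensor restricted isometry property (TRIP) once $p$ is of order $n$ [3]. It is expensive to store, however, and all known polynomial-time decoders need about $n^{d/2}$ of its rows.

Modewise operators [2] were introduced to reduce storage. The two-stage version merges the modes into $k=d/q$ groups of size $q$, compresses each group to dimension $m$, and compresses the result again:
$$
\mathcal L=B\,(A_1\otimes\cdots\otimes A_k),\qquad A_i\in\mathbb R^{m\times n^q},\quad B\in\mathbb R^{p\times m^k}. \tag{2}
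$$
Repeating the construction gives multi-stage operators. Experiments in [1, 2] show that modewise operators sometimes need fewer measurements than dense ones, although their TRIP bounds are weaker. We ask how many modewise measurements efficient recovery really needs.

**Related work.** For dense Gaussian measurements, square reshaping succeeds with $n^{\lceil d/2\rceil}$ samples [5], and spectrally initialized nonconvex methods with $n^{d/2}$ [6, 7]. Luo and Zhang [7] give low-degree evidence that the latter exponent is optimal.

Haselby et al. [2] proved TRIP for (2) with $p$ linear in $n$. Their recovery guarantee inherits from [3] an unverified assumption on the thresholding step. Zhou and Zhang [1] introduced block-weighted Riemannian gradient descent (RGD) for these operators and proved local convergence. Following [4], they also state that HOSVD initialization gives global convergence with $p$ linear in $n$. We use their local theorem and show that the global statement is false.

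Other designs attain linear sample size, including separable and leave-one-out sketches for a fixed tensor [8, 9] and algebraic constructions [10]. Those results do not apply to (2) or its multi-stage extensions.

Several of our tools have precedents. Tree-shaped sketches appear in [11]. Spectral estimation by unfolding comes from tensor PCA [12], and its phase transition there is computed in [13]. A computational benefit of depth has been shown for hierarchical learning models [14]. Our lower bound uses the low-degree method [15] and a routing argument like that of quantum max-flow [16].

**Contributions.**

- We define a bottleneck ratio $\Theta$ for every Gaussian modewise operator. If $\Theta$ exceeds a polynomial in $r\log n$, we recover all low-rank tensors in polynomial time (Theorem 4.2). This includes operators whose stages cannot be inverted one at a time.
- If $\Theta\le n^{-\varepsilon}$, we embed dense Gaussian regression below its conjectured threshold into the recovery problem (Theorem 4.3). The embedding is unconditional; the hardness conclusions drawn from it are conditional. The two theorems give matching sampling exponents for every tree (Corollary 4.4).
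- We determine the threshold of HOSVD initialization for (2), with its exact constant in rank one (Theorem 4.6).

For $q,k\ge2$, the sample sizes compare as follows.

| Task | Dense Gaussian | Two-stage operator (2), suitable $m$ |
|---|---|---|
| TRIP | $n$ | $n$ |
| HOSVD initialization | $n^{d/2}$ | $n^{d/2-q/4}$ (this paper) |
| Polynomial-time recovery (necessity conditional) | $n^{d/2}$ | $n^{d/4}$ (this paper) |

**Paper Outline.** Section 2 fixes notation and the measurement model. Section 3 presents the algorithm, Section 4 states the results, and Section 5 concludes. The appendix contains the remaining proofs.

## 2 Preliminaries and Problem Formulation

### 2.1 Tensor notation

We identify tensors with their vectorizations and assume $n\ge3$. "Rank at most $r$" means multilinear rank at most $(r,\ldots,r)$. The mode-$j$ matricization is $\mathcal T_{(j)}$, and $\sigma(\mathcal T)=\min_j\sigma_r(\mathcal T_{(j)})$. Operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Constants $C$ depend only on $d$ and may change between occurrences.

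For a matrix on a tensor product space, $\operatorname{Tr}_{\ne c}$ is the partial trace over all factors except $c$. It does not increase the nuclear norm. Scalar functions act on symmetric matrices through their eigenvalues.

The truncated HOSVD $\mathcal H_r$ projects each mode onto its $r$ leading left singular vectors. Its quasi-optimality [17] gives, for $\mathcal T$ of rank at most $r$,
$$
\|\mathcal H_r(\mathcal Z)-\mathcal T\|_F\le(\sqrt d+1)\|\mathcal Z-\mathcal T\|_F. \tag{3}
$$

For a standard Gaussian $\Gamma\in\mathbb R^{a\times a'}$, with probability at least $1-2e^{-t}$ [18, Theorem 4.6.1],
$$
\|\Gamma\Gamma^T-a'I\|\le C\big(\sqrt{a'(a+t)}+a+t\big),\qquad \|\Gamma\|^2\le C(a+a'+t). \tag{4}
$$

### 2.2 Restricted isometry and Riemannian gradient descent

The operator $\mathcal L$ satisfies $\operatorname{TRIP}(\delta,r)$ if $\big|\|\mathcal L\mathcal X\|_2^2-\|\mathcal X\|_F^2\big|\le\delta\|\mathcal X\|_F^2$ for all $\mathcal X$ of rank at most $r$. If $\mathcal X,\mathcal X'$ lie in a common tensor product of $r$-dimensional subspaces, this implies
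$$
|\langle\mathcal X,(\mathcal L^*\mathcal L-I)\mathcal X'\rangle|\le\delta\|\mathcal X\|_F\|\mathcal X'\|_F. \tag{5}
$$

A step of block-weighted RGD [1] is
$$
\mathcal X^+=\mathcal H_r(\mathcal X-\alpha\mathcal Z),\qquad \alpha=\frac{\langle\mathcal G,\mathcal Z\rangle}{\|\mathcal L\mathcal Z\|_2^2},\qquad \mathcal G=\mathcal L^*(\mathcal L\mathcal X-y).
$$
The tangent vector $\mathcal Z$ is a reweighted sum of the core and factor components of $\mathcal G$. The weights involve a regularization parameter $\eta$. Taking small constants in [1, Theorem 4.3 and Remark 4.6] gives the following.

**Proposition 2.1 (Local convergence [1]).** There is $c_0=c_0(d)>0$ with the following property. Suppose that $\mathcal L$ satisfies $\operatorname{TRIP}(c_0,2r)$, that $\mathcal T$ has rank exactly $r$, and that $\eta\ge\sigma(\mathcal T)$. From any rank-$r$ tensor at distance less than $c_0\sigma(\mathcal T)$ from $\mathcal T$, block-weighted RGD converges to $\mathcal T$ with factor $1/2$.

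### 2.3 Modewise measurement

**Definition 2.2 (Gaussian modewise operator).** An *architecture* is a rooted tree whose leaves are the $d$ modes, with a width $m_v$ at every node. Leaves have width $n$. Every internal node $v$ has at least two children and satisfies
$$
n\le m_v\le N_v:=\prod_{c\text{ child of }v}m_c.
$$
It carries an independent matrix $A_v\in\mathbb R^{m_v\times N_v}$ with i.i.d. $N(0,1/m_v)$ entries. Put $L_j=I_n$ at the leaves and $L_v=A_v\bigotimes_cL_c$ at internal nodes. If $o$ is the root, then $\mathcal L=L_o$ and $p=m_o$.

The upper bound on $m_v$ says that no matrix expands its input. The lower bound is necessary for injectivity on rank-one tensors. All widths are at most $n^d$. We write $w\preceq v$ if $w$ lies in the subtree rooted at $v$.

The height of the tree is the number of stages. Height one gives the dense operator, and (2) has height two. A tree is *homogeneous* if all nodes at the same depth have the same number of children.

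### 2.4 Decoders and dense Gaussian regression

A *decoder* is a randomized polynomial-time algorithm, in exact arithmetic, that receives the matrices $A_v$ and a measurement vector. It has *tolerance* $\theta\ge0$ if the following holds with probability at least $0.9$. For every rank-one $\mathcal T$ and every $\|e\|_2\le\theta\|\mathcal T\|_F$, it maps $\mathcal L\mathcal T+e$ to an estimate within $\|\mathcal T\|_F/10$ of $\mathcal T$.

In the problem $\operatorname{GR}(K,h,b)$, the signal is $x=x_1\otimes\cdots\otimes x_K$, with independent uniform unit vectors $x_i\in\mathbb R^h$. One observes a standard Gaussian $G\in\mathbb R^{b\times h^K}$ and $Gx$, and must estimate $x$ within $1/10$. For fixed $K$, the conjectured statistical–computational gap of tensor regression says that polynomial time requires $b\ge h^{K/2-o(1)}$; see [7] for evidence.

## 3 Top-Down Spectral Recovery

### 3.1 The bottleneck ratio

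**Definition 3.1.** For an internal node $w$, let $b_w=\min_{v\succeq w}m_v$. The *bottleneck ratio* is
$$
\Theta=\min_{w\text{ internal}}\frac{b_w}{\sqrt{N_w}}.
$$

Since $N_v\ge n^2$, every internal width is at least $\Theta n$.

Call a child $c$ of $v$ *light* if $m_c\le\sqrt{N_v}$, and *heavy* otherwise. Leaves are light, and each node has at most one heavy child. The width of a heavy child may far exceed $p$, in which case low rank alone does not identify the intermediate tensor. Our algorithm therefore denoises only at light children. It passes a heavy child a noisy matrix that is accurate on the signal subspace, and removes the noise further down.

### 3.2 The algorithm

Let $\delta=\delta(d)$ be a small constant, fixed in Appendix A.2. Define
$$
\tau=\delta^2/r^d,\qquad \varphi(t)=(t-\tau)_+,\qquad \psi(t)=\min\{1,\varphi(t)/\tau\}.
$$

**Algorithm 1: the estimator $\mathcal E_r(y)$.** Return zero if $y=0$. Otherwise:

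1. Set $M_o=yy^T/\|y\|_2^2$.
2. Visit the internal nodes $v$ from the root downward. Put $W=A_v^TM_vA_v$ and $s_v=\operatorname{tr}(M_v)/m_v$.
   - For each light child $c$, set
   $$S_c=\operatorname{Tr}_{\ne c}W-s_v\frac{N_v}{m_c}I,\qquad M_c=\varphi(S_c),\qquad P_c=\psi(S_c).$$
   - For a heavy child $c$, put $P=\bigotimes_{c'\ne c}P_{c'}$ and set
   $$M_c=\operatorname{Tr}_{\ne c}\big[(I\otimes P)W(I\otimes P)\big].$$
3. For each leaf $j$, let $V_j$ contain $r$ leading eigenvectors of $M_j$. Return $\big(\bigotimes_jV_jV_j^T\big)\mathcal L^*y$.

The algorithm runs in time polynomial in $n$ for fixed $d$. We apply it repeatedly to the residual:
$$
\mathcal X_0=0,\qquad \mathcal X_{l+1}=\mathcal H_r\big(\mathcal X_l+\mathcal E_{2r}(y-\mathcal L\mathcal X_l)\big). \tag{6}
$$

## 4 Convergence Analysis and Sampling Thresholds

### 4.1 Modewise tensor restricted isometry property

Given $U_j\in\mathbb R^{n\times r}$ with orthonormal columns, write $U_v=\bigotimes_{j\preceq v}U_j$ and $Y_v=L_vU_v$.

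**Proposition 4.1.** Let $0<\delta<1$.

(i) Fix the $U_j$. If all internal widths are at least $C\delta^{-2}(r^d+t)$, then with probability at least $1-Ce^{-t}$ we have $\|Y_v^TY_v-I\|\le\delta$ for all $v$.

(ii) If all internal widths are at least $C\delta^{-2}r^dn\log n$, then $\operatorname{TRIP}(\delta,r)$ holds with probability at least $1-e^{-2n}$.

*Proof.* Condition on the matrices below $v$. Then $A_v$ acts on the fixed range of $\bigotimes_cY_c$, of dimension at most $r^d$. By (4), its distortion there is at most $C\sqrt{(r^d+t)/m_v}$. Multiplying over the fewer than $d$ internal nodes gives (i).

The unit tensors of rank at most $r$ have a $\rho$-net of size at most
$$
(3(d+1)/\rho)^{r^d+dnr} \tag{7}
$$
by [3, Lemma 2]. Also $\|\mathcal L\|\le Cn^C$ outside an event of probability $e^{-3n}$, by (4). The hypothesis forces $\delta\ge n^{-d}$. Apply (i), with $\delta/2$ and $t=Cr^dn\log n$, to a net of radius $n^{-C}$. This proves (ii). ∎

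### 4.2 Main theorems

**Theorem 4.2 (Recovery above the threshold).** There is $C=C(d)$ such that, if
$$
\Theta\ge C(r\log n)^C,
$$
then with probability at least $1-e^{-n}$ the following holds simultaneously for all $\mathcal T$ of rank at most $r$. The iterates (6), with $y=\mathcal L\mathcal T$, satisfy
$$
\|\mathcal X_l-\mathcal T\|_F\le2^{-l}\|\mathcal T\|_F.
$$
If $\mathcal T$ has rank exactly $r$ and $\eta\ge\sigma(\mathcal T)$, block-weighted RGD converges linearly from any $\mathcal X_l$ with $2^{-l}\|\mathcal T\|_F<c_0\sigma(\mathcal T)$.

To state the converse, let $\Sigma$ be a positive definite matrix of size $h^K$. We define two laws for $(G,z)$, in both of which $G\in\mathbb R^{2b\times h^K}$ is standard Gaussian. Under $\mathbb P_0$, the vector $z$ is an independent standard Gaussian. Under $\mathbb P_1$,
$$
z=G\xi,\qquad \xi=\Sigma^{1/2}x/\|\Sigma^{1/2}x\|_2,
$$
with $x$ as in $\operatorname{GR}(K,h,b)$.

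**Theorem 4.3 (Hardness below the threshold).** Fix $d$ and $\varepsilon\in(0,1]$. Consider architectures with $n\to\infty$ and $\Theta\le n^{-\varepsilon}$, and put $h=\lfloor n^{\varepsilon/d}\rfloor$. For large $n$, there are integers $K\le2d^2/\varepsilon$ and $n\le b\le h^{K/2-1}$ with the following properties.

(i) A decoder with tolerance $h^{-1/4}$ yields a polynomial-time algorithm that solves $\operatorname{GR}(K,h,b)$ with probability at least $0.9-o(1)$.

(ii) A decoder with tolerance zero yields a polynomial-time test that accepts $\mathbb P_1$ with probability at least $0.9-o(1)$ and $\mathbb P_0$ with probability $o(1)$. Here $\Sigma$ is computed from component matrices known to the test, and $\|\Sigma-I\|\le Ch^{-1/2}$ with probability $1-o(1)$. For every $\Sigma$ obeying this bound, however, every polynomial $f(G,z)$ of degree at most $h^{1/K}$ satisfies
$$
|\mathbb E_1f-\mathbb E_0f|\le Ch^{-1/4}\sqrt{\operatorname{Var}_0f}. \tag{8}
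$$

Under the conjecture in Section 2.4, part (i) excludes all decoders with noise amplification $n^{o(1)}$. Part (ii) is the customary low-degree evidence [15] against noiseless decoders.

To optimize the widths for a given tree, put $e(j)=1$ at the leaves and
$$
e(v)=\max\Big\{\tfrac12\sum_ce(c),\ \max_ce(c)\Big\},
$$
where $c$ runs over the children of $v$.

**Corollary 4.4 (Sampling exponent).** Fix the tree and $r$, and let $n$ be large.

(i) There are widths with $p=n^{e(o)}\operatorname{polylog}n$ to which Theorem 4.2 applies.

(ii) If $p\le n^{e(o)-\varepsilon}$, then $\Theta\le n^{-\varepsilon/d}$ for every choice of the other widths, so Theorem 4.3 applies.

(iii) A tree of height $s$ has $e(o)\ge d/2^s$, with equality for homogeneous trees. In particular, $e(o)=d/4$ for (2) whenever $q,k\ge2$. Moreover, $e(o)=1$ exactly when the tree is binary.

*Proof.* Unrolling the recursion gives
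$$
e(v)=\max_{w\preceq v\text{ internal}}\ \tfrac12\sum_{c\text{ child of }w}e(c).
$$
Let $a_v<d$ count the internal nodes in the subtree of $v$.

For (i), take $m_v=\lceil\Lambda^{a_v}n^{e(v)}\rceil$ with $\Lambda$ a large power of $\log n$. These widths are admissible because $e(v)\le\sum_ce(c)-1$. For $w\preceq v$ we have $\sqrt{N_w}\le2^d\Lambda^{a_v-1}n^{e(v)}$, so $\Theta\ge2^{-d}\Lambda$.

For (ii), suppose $\Theta>n^{-\varepsilon/d}$. Since $m_v\ge\Theta\sqrt{N_w}$ whenever $w\preceq v$, induction gives $\log_nm_v\ge e(v)-a_v\varepsilon/d$. At the root, this contradicts the bound on $p$.

Part (iii) follows by induction from the recursion. In a homogeneous tree, siblings have equal exponents, so the first term attains the maximum. ∎

**Remark 4.5 (Noise).** Suppose the children of every node split into two sets with equal products of widths. Then constant tolerance is attainable under the hypothesis of Theorem 4.2, so Theorem 4.3(i) is tight for these architectures. Indeed, undo the matrices from the root downward, fiber by fiber, as in serial recovery [19]. Each fiber is $A_v$ applied to a square matrix of side $\sqrt{N_v}$ and rank at most $r^d$. Since $m_v\ge Cr^d\sqrt{N_v}$, matrix recovery returns it with error at most a constant times its noise [20, 21]. Summing squares over fibers loses one constant factor per node.

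For general trees, exact and stable recovery differ. Let $d=6$, and let the children of the root be one leaf and a node $c$ above the other five leaves. Take $m_c=n^4$ and $p=\lceil n^{11/4}\rceil$. Then $\Theta\ge n^{1/4}$, so Theorem 4.2 applies.

Reshape $A_o$ as the $pn\times m_c$ matrix $\sqrt{m_c/p}\,S^{1/2}O$, where $O$ has orthonormal rows. By (4), $\|S-I\|=O(n^{-1/8})$ with high probability. Given an instance of $\operatorname{GR}(6,n,p)$, reshape $G$ as $\widehat G\in\mathbb R^{pn\times n^5}$ and sample $A_c$ conditionally on $OA_c=\widehat G/\sqrt{m_c}$. For $x=u\otimes x'$,
$$
\mathcal Lx-p^{-1/2}Gx=p^{-1/2}(I_p\otimes u^T)(S^{1/2}-I)\widehat Gx'.
$$
Given $S$, this vector has expected squared norm at most $\|S-I\|^2$. Tolerance $n^{-1/10}$ would therefore solve order-six Gaussian regression from $n^{11/4}\ll n^3$ samples.

We finally consider the initialization used in [1].

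**Theorem 4.6 (Phase transition of HOSVD initialization).** Consider the Gaussian operator (2) with fixed $q,k\ge2$ and fixed $r$. Let $n\to\infty$ with $n^{q/2}\log^3n\le m=o(n^q)$ and $n\log^2n\le p\le m^k$. Define
$$
p_\star=\sqrt{c_k}\;n^{q/2}m^{k-3/2},\qquad c_2=2,\quad c_k=1\ \ (k\ge3).
$$
Let $\mathcal T$ be a deterministic unit tensor of rank at most $r$, and put $\mathcal X^{\rm H}=\mathcal H_r(\mathcal L^*\mathcal L\mathcal T)$.

(i) If $p/p_\star\to\infty$, then $\|\mathcal X^{\rm H}-\mathcal T\|_F\to0$ in probability. If also $\sigma(\mathcal T)$ is bounded below and $\eta\ge\sigma(\mathcal T)$, block-weighted RGD started at $\mathcal X^{\rm H}$ converges to $\mathcal T$ with probability tending to one.

(ii) If $r=1$ and $p/p_\star\to\lambda\in[0,\infty)$, then, in probability,
$$
\|\mathcal X^{\rm H}-\mathcal T\|_F^2\longrightarrow
\begin{cases}1,&\lambda\le1,\\ 1-(1-\lambda^{-2})^d,&\lambda>1.\end{cases}
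$$

At the smallest permitted $m$, we have $p_\star=n^{d/2-q/4}\operatorname{polylog}n$. Thus the unchanged algorithm of [1] succeeds polynomially below the conjectured threshold for dense measurements. This offers a mechanism for the advantage observed in [1, 2], although experiments of that size cannot test the exponents.

**Corollary 4.7.** The initialization error lemma in the appendix of [1], and Corollary 4.8 of [1], are false.

*Proof.* Take $d=4$, $q=2$, $r=1$, $m=\lceil n\log^3n\rceil$ and $p=\lceil n\log^4n\rceil$. The sampling hypotheses of [1] hold for large $n$. By Proposition 4.1, TRIP holds at every fixed rank with constant $o(1)$. The lemma would then give $\|\mathcal X^{\rm H}-\mathcal T\|_F=o(1)$, whereas Theorem 4.6 gives the limit $1$.

By (14) below, every factor of $\mathcal X^{\rm H}$ has overlap $o(1)$ with the true factor. Hence the projection of $\mathcal T$ onto the tangent space at $\mathcal X^{\rm H}$ is $o(1)$. By (5), both $\|\mathcal X^{\rm H}\|_F$ and the norm $g$ of the tangent projection of $\mathcal G$ are $o(1)$. For any weights, $\|\alpha\mathcal Z\|_F\le(1+o(1))g$. The next iterate therefore has norm $o(1)$ and error $1+o(1)$. This contradicts the asserted contraction by a fixed factor below one. ∎

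The proof in [1] assumes that projecting $\mathcal L^*y$ in all modes, onto subspaces containing its leading singular vectors, preserves those vectors. It need not, because projecting the other modes changes the Gram matrix of each matricization.

## 5 Conclusion and Future Work

Subject to the conjectured hardness of dense tensor regression, and to the low-degree heuristic in the noiseless case, the bottleneck ratio locates the polynomial-time threshold of Gaussian modewise measurements. Compressing in stages saves samples as well as storage: two equal-group stages need $n^{d/4}$ measurements, and nearly linear sample size requires a binary tree.

We have not optimized the dependence on $r$ or $d$, and we report no experiments. Our proofs use Gaussian rotation invariance, so the SORS ensembles of [1, 2] remain open. So does the threshold for stable recovery on unbalanced trees.

## Appendix: Complete Proofs

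### A.1 From Gram matrices to tensors

**Lemma A.1.** Let $\mathcal T$ be a unit tensor of rank at most $r$, and assume $\operatorname{TRIP}(\delta,2r)$. Suppose symmetric matrices $M_j$ satisfy
$$
\big|\operatorname{tr}V^T(M_j-\mathcal T_{(j)}\mathcal T_{(j)}^T)V\big|\le\alpha
$$
for all $V\in\mathbb R^{n\times r}$ with orthonormal columns. Let $V_j$ contain $r$ leading eigenvectors of $M_j$, and put $\mathcal P=\bigotimes_jV_jV_j^T$. Then
$$
\|\mathcal P\mathcal L^*\mathcal L\mathcal T-\mathcal T\|_F\le\sqrt{2d\alpha}+\delta.
$$

*Proof.* Let $U_j$ be a true factor matrix. Then
$$
\|V_j^T\mathcal T_{(j)}\|_F^2\ge\operatorname{tr}V_j^TM_jV_j-\alpha\ge\operatorname{tr}U_j^TM_jU_j-\alpha\ge1-2\alpha.
$$
Summing the losses over the modes gives $\|\mathcal T-\mathcal P\mathcal T\|_F^2\le2d\alpha$. By (5), $\|\mathcal P(\mathcal L^*\mathcal L-I)\mathcal T\|_F\le\delta$. ∎

### A.2 Proof of Theorem 4.2

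We show that, with probability at least $1-e^{-n}$, the operator satisfies $\operatorname{TRIP}(\delta,2r)$ and
$$
\|\mathcal E_r(\mathcal L\mathcal T)-\mathcal T\|_F\le\frac{\|\mathcal T\|_F}{2(\sqrt d+1)}\quad\text{for all $\mathcal T$ of rank at most }r. \tag{9}
$$
Apply this with $2r$ in place of $r$ to $\mathcal T-\mathcal X_l$. Together with (3), it shows that (6) halves the error. Proposition 2.1 then gives the statement about RGD. Since $\Theta\le n^{d/2}$, the hypothesis ensures $4r\le n$.

Put $R=r^d$, $\ell=C_1R\log n$ and $t=\ell n$. The constant $C_1$ is chosen after $\delta$. In Steps 1–4, constants $C$ do not depend on either, and $\mathcal T$ is a fixed unit tensor with factor matrices $U_j$.

Let $\mathcal T_{(v)}$ be the matricization whose rows are indexed by the leaves below $v$. Define
$$
\rho_v=U_v^T\mathcal T_{(v)}\mathcal T_{(v)}^TU_v,\qquad Q_v=Y_v(Y_v^TY_v)^{-1/2},\qquad \Pi_v=Q_vQ_v^T.
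$$
Then $\operatorname{tr}\rho_v=1$ and $\operatorname{Tr}_{\ne c}\rho_v=\rho_c$. By Proposition 4.1(i), we may assume $\|Y_v^TY_v-I\|\le\delta$ for all $v$.

We prove by induction from the root that every internal node satisfies
$$
\|Q_v^TM_vQ_v-\rho_v\|_*\le C\delta,\qquad s_v\le\frac{(C\ell^2)^{\operatorname{depth}(v)}}{b_v}. \tag{10}
$$
The first constant may grow at each of the fewer than $d$ levels. At the root, $y=Y_oa$ for the unit core vector $a$, while $\rho_o=aa^T$ and $s_o=1/p$. Thus (10) holds there.

**Step 1: a signal-plus-noise decomposition.** At an internal node $v$, put $Q=\bigotimes_cQ_c$ and $\Pi=QQ^T$. The matrix $M_v$ is computed from $y$ and the matrices strictly above $v$, and $y$ depends on $A_v$ only through $A_v\Pi$.

Condition on $A_v\Pi$ and on all other component matrices. Then $M_v$ is fixed. If $A'$ is an independent copy of $A_v$, the matrix $\widetilde A=A_v(I-\Pi)+A'\Pi$ is conditionally distributed as a fresh copy of $A_v$.

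Write $M_v=ZZ^T$, where the columns of $Z$ are its eigenvectors scaled by the square roots of their eigenvalues. Then $W=FF^T$, where
$$
F=A_v^TZ=F_0+E,\qquad E=\widetilde A^TZ,\qquad F_0=\Pi A_v^TZ-\Pi E.
$$
The columns of $E$ are $\sqrt{a_i}\,\gamma_i$, with standard Gaussian $\gamma_i\in\mathbb R^{N_v}$ and $\sum_ia_i=s_v$.

Write $\Pi_{\ne c}=\bigotimes_{c'\ne c}\Pi_{c'}$. Let $\Pi'$ be any of the following projectors: $\Pi$; $I\otimes\Pi_{\ne c}$ for a light child $c$; or $\Pi_c\otimes I$ for a heavy child $c$. Each has rank at most $R\sqrt{N_v}$.

Apply (4) to every $\Pi'\gamma_i$, and to every unfolding $\Gamma_{i,c}\in\mathbb R^{m_c\times N_v/m_c}$ of $\gamma_i$. Use $t\le\ell m_c$ and $t\le\ell\sqrt{N_v}$, and sum with the weights $a_i$. With $\zeta^2=C\ell s_v\sqrt{N_v}$, we obtain, outside an event of probability $Cn^de^{-t}$,
$$
\|\Pi'E\|_F\le\zeta,\qquad
\Big\|\operatorname{Tr}_{\ne c}EE^T-s_v\frac{N_v}{m_c}I\Big\|\le\zeta^2\ \ (c\text{ light}),\qquad
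\|\Gamma_{i,c}\|^2\le C\ell m_c\ \ (c\text{ heavy}). \tag{11}
$$

Now assume (10) at $v$. Then $\zeta^2\le(C\ell^2)^d/\Theta$, so the hypothesis on $\Theta$ gives $\zeta\le\tau/4$.

**Step 2: the signal term.** We have
$$
A_vQ=Y_v\bigotimes_c(Y_c^TY_c)^{-1/2}=Q_v(I+\Delta),\qquad \|\Delta\|\le C\delta.
$$
Hence $Q^TA_v^TM_vA_vQ$ is within $C\delta$ of $\rho_v$ in nuclear norm. Since $\|\Pi E\|_F\le\zeta$, it follows that $\|F_0F_0^T-Q\rho_vQ^T\|_*\le C\delta$. In particular, $\|F_0\|_F^2\le2$ for small $\delta$.

Put $D_c=\operatorname{Tr}_{\ne c}F_0F_0^T$. It is positive semidefinite, its range lies in that of $Q_c$, and
$$
\|D_c-Q_c\rho_cQ_c^T\|_*\le C\delta. \tag{12}
$$

**Step 3: light children.** Since $F_0=(I\otimes\Pi_{\ne c})F_0$, cyclicity in the traced factors gives
$$
\|\operatorname{Tr}_{\ne c}F_0E^T\|_*\le\|F_0\|_F\,\|(I\otimes\Pi_{\ne c})E\|_F\le\sqrt2\,\zeta.
$$
With (11), this yields $\|S_c-D_c\|\le4\zeta\le\tau$.

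By Weyl's inequality, all eigenvalues of $S_c$ are at least $-\tau$, and at most $\operatorname{rank}Q_c$ of them exceed $\tau$. Thus $M_c$ and $P_c$ have rank at most $\operatorname{rank}Q_c$, and $\|M_c-D_c\|\le2\tau$. Consequently,
$$
\|M_c-Q_c\rho_cQ_c^T\|_*\le4R\tau+C\delta\le C\delta. \tag{13}
$$
In particular $\operatorname{tr}M_c\le2$, and (10) follows if $c$ is internal.

We also have $(1-\psi(u))^2u\le2\tau$ for all real $u$. Therefore
$$
\|((I-P_c)\otimes I)F_0\|_F^2=\operatorname{tr}\big[(I-P_c)D_c(I-P_c)\big]\le3R\tau=3\delta^2.
$$

**Step 4: a heavy child.** Let $c$ be heavy. The matrix $P$ is a contraction of rank at most $R$. Telescoping the last bound over the light children and using (11) gives
$$
\|(Q_c^T\otimes P)F-(Q_c^T\otimes I)F_0\|_F\le\sqrt3\,d\delta+\zeta.
$$
Form the Gram matrices of these two terms and take partial traces. The results are $Q_c^TM_cQ_c$ and $Q_c^TD_cQ_c$, so (12) gives the first part of (10).

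For the second part,
$$
\operatorname{tr}M_c\le2\|F_0\|_F^2+2\sum_ia_i\|\Gamma_{i,c}P\|_F^2\le4+CR\ell m_cs_v.
$$
Thus $s_c\le4/m_c+C\ell^2s_v$, which suffices because $b_c=\min\{m_c,b_v\}$. These estimates do not require $P$ to be independent of $E$. The induction is complete.

**Step 5: uniformity.** Leaves are light and have $Q_j=U_j$. By (13), outside an event of probability $Cn^de^{-t}$,
$$
\|M_j-\mathcal T_{(j)}\mathcal T_{(j)}^T\|_*\le C\delta\quad\text{for every leaf }j.
$$

By Proposition 4.1(ii) and (4), outside an event of probability $2e^{-2n}$ we have $\operatorname{TRIP}(\delta,2r)$ and $\max_v\|A_v\|\le Cn^d$. On this event, each map $\mathcal T\mapsto M_j$ is Lipschitz on the unit tensors of rank at most $r$, with constant at most $(n/\delta)^C$.

To see this, note first that $\|y\|_2\ge1/2$. Every later operation is a polynomially bounded linear map, a product of boundedly many polynomially bounded matrices, or an application of $\varphi$ or $\psi$. A Lipschitz scalar function has the same Lipschitz constant on symmetric matrices in Frobenius norm. Finally, there are fewer than $d$ levels.

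Take a net of radius $(\delta/n)^C$, with $C$ large. By (7), it has at most $e^{t/2}$ points when $C_1$ is large. A union bound and the Lipschitz estimate extend the leaf bound to all unit $\mathcal T$, with total failure probability at most $e^{-n}$.

Lemma A.1 now bounds the error of $\mathcal E_r$ by $C\sqrt\delta$. Choose $\delta\le c_0$ small enough. Homogeneity of $\mathcal E_r$ gives (9). ∎

### A.3 Proof of Theorem 4.3

Choose an internal node $w$ with $b:=b_w\le n^{-\varepsilon}\sqrt{N_w}$.

**Step 1: routing small modes through the tree.** Give each leaf below $w$ the capacity $\kappa_j=\lfloor\log_hn\rfloor$. Give each internal node strictly below $w$ the capacity
$$
\kappa_v=\min\Big\{\lfloor\log_hm_v\rfloor-1,\ \sum_c\kappa_c\Big\}.
$$
Let $d_v$ count the leaves below $v$. Using $m_v\le N_v$, induction gives $\kappa_v\ge\log_hm_v-d_v$.

Let $K$ be the sum of the capacities of the children of $w$. Then $N_wh^{-d}\le h^K\le n^d$. Hence $K\le2d^2/\varepsilon$ for large $n$, and
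$$
b\le h^{-d}h^{(K+d)/2}\le h^{K/2-1}.
$$

Distribute the $K$ modes of $(\mathbb R^h)^{\otimes K}$ from $w$ down to its leaves without exceeding any capacity. At each leaf, merge the assigned modes and pad with zeros to dimension $n$. Put the first coordinate vector at every leaf that receives no mode, including those outside the subtree. This defines a linear isometry
$$
\iota:(\mathbb R^h)^{\otimes K}\to(\mathbb R^n)^{\otimes d}
$$
that takes rank-one tensors to rank-one tensors.

**Step 2: inserting a dense design.** Sample every component matrix except $A_w$. We can write
$$
\mathcal L\iota=\Omega A_wJ,
$$
where $J$ depends on the matrices strictly below $w$, and $\Omega$ on those outside its subtree.

Each matrix $A_v$ occurring in $J$ acts on a subspace of dimension at most $h^{\kappa_v}\le m_v/h$. As in Proposition 4.1(i), the matrix $\Sigma=J^TJ$ satisfies $\|\Sigma-I\|\le Ch^{-1/2}$ with probability $1-o(1)$. Write $J=Q\Sigma^{1/2}$ with $Q^TQ=I$.

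The map $\Omega$ factors through $\mathbb R^{m_v}$ for every $v\succeq w$, so its rank is at most $b$. Each Gaussian matrix preserves squared norms in expectation, so $\mathbb E\,\Omega^T\Omega=I$. Choose $O\in\mathbb R^{b\times m_w}$ with orthonormal rows and $\Omega O^TO=\Omega$.

Given a standard Gaussian $G\in\mathbb R^{b\times h^K}$, sample $\widetilde A$ with the law of $A_w$ and set
$$
A_w=\widetilde A+O^T\big(m_w^{-1/2}G-O\widetilde AQ\big)Q^T.
$$
In suitable orthonormal bases, this replaces one Gaussian block by another. The component matrices therefore have exactly the joint law of Definition 2.2. Moreover, for every vector $x$,
$$
\mathcal L\iota x=m_w^{-1/2}\Omega O^TG\Sigma^{1/2}x.
$$
Given a response $z\in\mathbb R^b$, we run the decoder on $y=m_w^{-1/2}\Omega O^Tz$ and call its output $\widehat{\mathcal T}$.

**Step 3: the reductions.** For (i), $z=Gx$, so
$$
y-\mathcal L\iota x=\Omega A_wQ(I-\Sigma^{1/2})x.
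$$
Given $J$ and $x$, its expected squared norm is at most $\|\Sigma-I\|^2\le C/h$. By Markov's inequality, the noise is at most $h^{-1/4}$ with probability $1-o(1)$. Thus $\iota^*\widehat{\mathcal T}$ solves $\operatorname{GR}(K,h,b)$.

For (ii), use the first $b$ rows in Step 2, and call the remaining rows and responses $(G',z')$. Put $\widehat\xi=\Sigma^{1/2}\iota^*\widehat{\mathcal T}$, and accept if
$$
\|G'\widehat\xi-z'\|_2\le\|z'\|_2/2.
$$
Under $\mathbb P_1$, the vector $y$ is exactly the measurement of the rank-one tensor $\iota x/\|\Sigma^{1/2}x\|_2$. Success of the decoder gives $\|\widehat\xi-\xi\|_2\le0.1+o(1)$. Independence of $G'$ and (4) then imply acceptance with probability at least $0.9-o(1)$. Under $\mathbb P_0$, acceptance requires $z'$ to make an angle at most $\pi/6$ with an independent vector. This has probability $o(1)$ because $b\ge n$.

**Step 4: the low-degree bound.** Use the Hermite polynomials that are orthonormal under $\mathbb P_0$. For a standard Gaussian row $g$ and a unit vector $\xi$,
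$$
\mathbb E\big[H_\alpha(g)H_a(\langle g,\xi\rangle)\big]=\mathbf 1_{\{|\alpha|=a\}}\sqrt{a!/\alpha!}\;\xi^\alpha.
$$
Multiplying by the same expression for $\xi'$ and summing over $\alpha$ gives $\langle\xi,\xi'\rangle^a$.

Let $\xi'$ be an independent copy of $\xi$, and let $D=h^{1/K}$. Expand $f$ in the product basis over the $2b$ rows. Cauchy–Schwarz gives
$$
|\mathbb E_1f-\mathbb E_0f|^2\le\operatorname{Var}_0f\sum_{1\le a\le D/2}\binom{2b+a-1}{a}\,\mathbb E\langle\xi,\xi'\rangle^a.
$$

For a fixed vector $v$,
$$
\big(\mathbb E|\langle x,v\rangle|^a\big)^{1/a}\le(a/h)^{K/2}\|v\|_2.
$$
For $a\ge2$, apply Gaussian hypercontractivity to the degree-$K$ form with Gaussian factors. Then divide by the $L^a$ norms of their independent lengths, each of which is at least $\sqrt h$. For $a=1$, use the exact second moment.

For large $n$ we have $I/2\preceq\Sigma\preceq2I$, so
$$
\mathbb E|\langle\xi,\xi'\rangle|^a\le\big(4(a/h)^{K/2}\big)^a.
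$$
The binomial coefficient is at most $(2b)^a$. Since $b\le h^{K/2-1}$ and $a^{K/2}\le\sqrt h$, the sum is at most $\sum_{a\ge1}(8/\sqrt h)^a$. This proves (8). ∎

### A.4 Proof of Theorem 4.6

We use two published results.

*Spectrum universality* [22]. Let $X=Z_0+\sum_iZ_i$ be symmetric of size $n$. Suppose $Z_0$ is deterministic and the $Z_i$ are independent and centered, with $\|Z_i\|\le\varrho$. Let $X'$ be the Gaussian matrix with the same mean and covariance. Put
$$
\varsigma^2=\|\mathbb E(X-Z_0)^2\|,\qquad \varsigma_*^2=\sup_{\|u\|=\|v\|=1}\mathbb E\langle u,(X-Z_0)v\rangle^2.
$$
With probability at least $1-ne^{-t}$, the Hausdorff distance between the spectra of $X$ and $X'$ is at most
$$
C\big(\varsigma_*t^{1/2}+\varrho^{1/3}\varsigma^{2/3}t^{2/3}+\varrho t\big).
$$

*Spiked GOE* [23]. Let $W$ be a GOE matrix with off-diagonal variance $1/n$, and let $u$ be a unit vector. Then $\lambda_{\max}(tuu^T+W)\to\Phi(t)$ in probability, where $\Phi(t)=2$ for $t\le1$ and $\Phi(t)=t+1/t$ for $t\ge1$.

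All asymptotic estimates below hold in probability, and their constants may depend on $r$. Proposition 4.1 gives TRIP with constant $o(1)$ at every fixed rank. Put
$$
\beta=m^{k-1}/p,\qquad \nu=p_\star/p=\sqrt{c_k}\,\beta\sqrt{n^q/m}.
$$
Then $\beta=o(\nu)$. By symmetry, it suffices to consider a mode $j$ in the first group. Let $U$ be the Kronecker product of the factor matrices of that group, put $Y=A_1U$, and define $\rho$ for that group as in Appendix A.2.

**Step 1: the second stage.** Let $x=(A_1\otimes\cdots\otimes A_k)\mathcal T$. Conditioning $B$ on $y=Bx$ gives
$$
B^Ty=\alpha x+s\gamma,\qquad s=\|y\|_2/\sqrt p,\qquad \alpha=\frac{\|y\|_2^2-s\langle\gamma,x\rangle}{\|x\|_2^2}\to1.
$$
Here $\gamma$ is a standard Gaussian vector independent of $y$ and the $A_i$.

Unfold $x$ and $\gamma$ as $X,\Gamma\in\mathbb R^{m\times m^{k-1}}$. By (4),
$$
\Psi:=\bigotimes_{i\ge2}\frac m{n^q}A_iA_i^T=I+o(1).
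$$
The mode-$j$ Gram matrix of $\mathcal L^*y$ is a positive multiple of
$$
S=\operatorname{Tr}_{\ne j}(A_1^TMA_1),\qquad M=(\alpha X+s\Gamma)\Psi(\alpha X+s\Gamma)^T.
$$

We have $\|X\|_F\to1$, $\operatorname{rank}X=O(1)$ and $\|s\Gamma\|^2=O(\beta)$. The second moment of the Wishart spectrum gives
$$
\|s^2\Gamma\Gamma^T\|_F^2=(1+m^{2-k}+o(1))\beta^2m=(c_k+o(1))\beta^2m.
$$
The terms of $M$ involving $X$ have Frobenius norm $O(1+\sqrt\beta)$. Since $n^{q/2}=o(m)$, it follows that
$$
\|M-XX^T\|=o(1+\nu),\qquad \|M\|=O(1+\beta),
$$
$$
\operatorname{tr}M=O(1+\beta m),\qquad \frac{n^{q/2}}m\|M\|_F=\nu+o(1+\nu).
$$

**Step 2: the first stage.** The matrix $M$ depends on $A_1$ only through $Y$. Resample $A_1U$ to obtain a Gaussian matrix $\widetilde A$ that is independent of $(M,Y)$ and agrees with $A_1$ on the orthogonal complement of the range of $U$. With $\widetilde Y=\widetilde AU$,
$$
A_1^TMA_1=\widetilde A^TM\widetilde A+U(Y^TMY-\widetilde Y^TM\widetilde Y)U^T+H+H^T,
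$$
where
$$
H=U(Y-\widetilde Y)^TM\widetilde A(I-UU^T).
$$

Step 1 and Proposition 4.1(i) give $Y^TMY=\rho+o(1+\nu)$. Taking a conditional expectation gives $\widetilde Y^TM\widetilde Y=O(\operatorname{tr}M/m)=o(1+\nu)$.

The partial trace of $H$ involves $\widetilde A(I-UU^T)$ only on the subspace in which the other $q-1$ modes lie in their true factor spaces. That subspace has dimension $O(n)$. Moreover, $\widetilde A(I-UU^T)$ is independent of $(M,Y,\widetilde Y)$. A conditional second moment therefore gives
$$
\|\operatorname{Tr}_{\ne j}H\|=O\big(\|M\|\sqrt{n/m}\big)=o(1+\nu).
$$

Diagonalizing $M$, we conclude that, in operator norm,
$$
S=\mathcal T_{(j)}\mathcal T_{(j)}^T+\sum_ia_ig_ig_i^T+o(1+\nu).
$$
The $a_i$ are the eigenvalues of $M/m$, each repeated $n^{q-1}$ times. The $g_i\in\mathbb R^n$ are standard Gaussian vectors, independent of each other and of the $a_i$. By Step 1,
$$
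\Big(n\sum_ia_i^2\Big)^{1/2}=\nu+o(1+\nu),\qquad n\max_ia_i=O\Big(\frac{1+\nu}{\log^3n}\Big).
$$

**Step 3: the transition.** Condition on the $a_i$ and the lengths $\|g_i\|_2$. There are polynomially many lengths, so all equal $(1+o(1))\sqrt n$. Put
$$
\Xi=\sum_ia_i\Big(g_ig_i^T-\frac{\|g_i\|_2^2}nI\Big).
$$
After subtracting a multiple of the identity, $S$ becomes
$$
S'=\mathcal T_{(j)}\mathcal T_{(j)}^T+\Xi+o(1+\nu).
$$

The matrix $\Xi$ is traceless and orthogonally invariant, with off-diagonal variance $(1+o(1))\sum_ia_i^2$. Its Gaussian model is therefore
$$
\big(\nu+o(1+\nu)\big)\Big(W-\frac{\operatorname{tr}W}nI\Big).
$$
Spectrum universality applies with $\varsigma=O(1+\nu)$, $\varsigma_*=O((1+\nu)/\sqrt n)$ and $\varrho=O((1+\nu)/\log^3n)$. At $t=2\log n$, its error is $o(1+\nu)$.

For (i), we have $\nu\to0$, so $\|S'-\mathcal T_{(j)}\mathcal T_{(j)}^T\|\to0$. Lemma A.1 and Proposition 2.1 give the conclusions.

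For (ii), write $\mathcal T_{(j)}\mathcal T_{(j)}^T=u_ju_j^T$. For every fixed real $t$, the two cited results give
$$
\lambda_{\max}(S'/\nu+tu_ju_j^T)\to\Phi(\lambda+t).
$$
If $\widehat u_j$ is a leading unit eigenvector of $S'$, then
$$
\lambda_{\max}(S'/\nu+tu_ju_j^T)\ge\lambda_{\max}(S'/\nu)+t\langle\widehat u_j,u_j\rangle^2.
$$
Use both signs of $t$ and let $t\to0$. Since $\Phi$ is differentiable,
$$
\langle\widehat u_j,u_j\rangle^2\to\Phi'(\lambda)=
\begin{cases}0,&\lambda\le1,\\ 1-\lambda^{-2},&\lambda>1.\end{cases} \tag{14}
$$
Finally, (5) gives $\mathcal X^{\rm H}=\big(\bigotimes_j\widehat u_j\widehat u_j^T\big)\mathcal T+o(1)$. Its squared error is $1-\prod_j\langle\widehat u_j,u_j\rangle^2+o(1)$, which proves (ii). ∎
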